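\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cl}{\operatorname{cl}}
\begin{document}

\title{On Almost All Multi-source Networks: Asymptotic Enumeration, Rate Regions, and Code Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal multi-source hyperedge networks of Li, Weber, and Walsh have been listed and solved by computer when the total number $N$ of sources and edges is at most five. The same list is studied here as $N\to\infty$. For all but a vanishing fraction of the non-isomorphic minimal networks of size $N$, it is proved that the Shannon outer bound is tight, that vector linear codes over any given finite field achieve the entire rate region, and that the region is described by explicit inequalities involving one edge each. The same is proved when the numbers $K$ of sources and $L$ of edges are prescribed with $L=o(K)$, which includes groupcast index coding. In both settings, time-sharing among codes with at most one symbol per variable is shown to almost never suffice. An asymptotic formula for the number of networks is obtained for $L=o(K)$, and almost every network of size $N$ is shown to have $|L-\log_2N|<2$.
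\end{abstract}

\section{Introduction}

The rate region of a network under network coding is a very difficult object in the worst case. Linear codes can fail to achieve it \cite{DFZ05}, and Shannon inequalities can fail to describe it \cite{DFZ07}, even for groupcast index coding with six messages \cite{SJ}. Finding all rate regions is as hard as finding all information inequalities \cite{CG}, and solvability is undecidable \cite{CTLi}. Exhaustive computation on small problems gives a different impression. All unicast index coding problems with up to five messages were solved in \cite{ABKSW}. Li, Weber, and Walsh \cite{LWW} defined minimal hyperedge networks, listed the $744{,}119$ non-isomorphic ones with $N\le5$ sources and edges, and found that for every one of them the Shannon outer bound is tight and linear codes suffice. Scalar binary codes suffice for $473{,}456$ of them.

Their list is finite for every $N$, so it makes sense to ask what happens to these proportions as $N$ grows. Are the difficult networks rare, or are they merely too large to have appeared? The analogy with matroids, which guides \cite{LWW}, points to the second answer. Every matroid on at most seven elements is representable, yet almost all matroids are not \cite{Nelson}.

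We prove that for networks the first answer is the right one. The proportion of minimal networks of size $N$ for which the Shannon outer bound is tight and vector linear codes suffice tends to one, and we give the whole rate region of almost every such network. The proportion for which the scalar codes of \cite{LWW} suffice tends to zero. These statements concern the uniform distribution on the list, under which a network has exponentially many sinks. They say nothing about networks with few sinks.

To our knowledge, neither the size of the list nor these limits had been determined. The closest probabilistic work treats unicast index coding on random graphs \cite{HL,GRW}. It finds the order of magnitude of the best scalar linear code length at equal rates, which there is far from the acyclic subgraph bound of \cite{BBJK}. The outer bound that we use, reviewed in \S\ref{sec:model}, is not new. It is the one-edge case of the edge-cut and functional dependence bounds of \cite{KS,HKL,TGC}, and our contribution is that it is almost always achievable.

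The first task is to learn what a typical member of the list looks like. The minimality conditions say that the sink definitions form an antichain in a certain poset, so that counting networks is a relative of Dedekind's problem. That problem was solved asymptotically by Korshunov \cite{Kor}. In \S\ref{sec:structure} we follow the approach to it of Sapozhenko \cite{Sap} and of Jenssen, Malekshahian, and Park \cite{JMP1}, using the container lemma of \cite{JMP2}. The additional difficulty is that our poset consists of many truncated Boolean lattices which interact. The resulting enumeration is given in \S\ref{sec:enum}.

The second task is to construct codes. Most sinks of a typical network are forced to decode every source, as in multicast. There may also be exceptional sinks, which need not have enough capacity to do so, and whose interference must be aligned in the sense of \cite{MCJ}. We show that these are few and far apart. In \S\ref{sec:regions} we align all of them at once, for every rate vector, while keeping the code otherwise generic as in \cite{KM}. Open problems are collected in \S\ref{sec:conclusion}, and one counting estimate is proved in the Appendix.

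\section{Background: Minimal Networks, Rate Regions, and Bounds}\label{sec:model}

\subsection{Minimal Networks as Antichains}

Let $S$ be a set of $K$ sources and $E$ a set of $L\ge1$ edges, and put $V=S\cup E$ and $N=K+L$. We write $A+x$ and $A-x$ for adding and removing one element. Following \cite[\S IV-A]{LWW}, a $(K,L)$ network is a pair $(\Qc,\Wc)$.

The edge definition $\Qc$ gives each edge $e$ a nonempty input set $\mathrm{In}(e)\subseteq V-e$, with no directed cycle. We put $I_e=\mathrm{In}(e)\cap S$ and call the edges in $\mathrm{In}(e)$ the \emph{parents} of $e$. An edge with no parent is a \emph{root}. We call $\Qc$ \emph{full} if $I_e=S$ for every root $e$, or equivalently if every source has a path to every edge.

The sink definition $\Wc$ is a set of pairs $(s,A)$, each saying that the sink with inputs $A\subseteq V$ demands the source $s$. The \emph{unknown set} of the pair is $S\setminus A$.

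\begin{definition}
Let $P=\{(s,A): s\in S,\ A\subseteq V-s,\ A\cap E\neq\emptyset\}$, ordered by
\[
(s,A)\le(s',A')\iff (s=s'\text{ and }A\subseteq A')\ \text{ or }\ A+s\subseteq A'.
\]
The level $P_a$ consists of the pairs with $|A|=a$.
\end{definition}

The elements covering $(s,A)$ are $(s,A+x)$ for $x\notin A+s$, and $(s',A+s)$ for sources $s'\notin A+s$. If $|A|=a$ and $|A\cap E|=j$, the numbers of upper and lower covers are therefore
\begin{equation}\label{eq:deg}
N+K-2-2a+j\qquad\text{and}\qquad 2a-j-\mathbf 1_{j=1}.
\end{equation}
Both are at most $2N$.

A network is \emph{minimal} if it obeys conditions (C1)--(C14) of \cite[\S III]{LWW}. We need only the following description of them.
\begin{itemize}
\item Conditions (C2) and (C10) say that for $(s,A)\in\Wc$ the source $s$ is not in $A$ and has a path to an edge in $A$. In particular $\Wc\subseteq P$.
\item Conditions (C12) and (C13) then say exactly that $\Wc$ is an antichain of $P$.
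\item Conditions (C5), (C6), and (C11) are built into the encoding.
\item The other conditions exclude unused or duplicated variables, trivial relays, and disconnected networks. They all hold if $\Qc$ is full, every source is demanded, every variable is an input of some sink, and for any two variables some sink has exactly one of them as an input.
\end{itemize}
Networks are isomorphic if they differ by a permutation of $S$ and a permutation of $E$. Let $\Zc_{K,L}$ be the set of isomorphism classes of minimal $(K,L)$ networks, and let $\Zc_N=\bigcup_{K+L=N}\Zc_{K,L}$.

\begin{example}
For $(K,L)=(3,1)$ the levels of $P$ have sizes $3,6,3$. There are $35$ antichains in which every source is demanded, and four of them have duplicated sources. This leaves the $31$ labeled networks reported in \cite[Table II]{LWW}.
\end{example}

\subsection{Rate Regions}

A rate vector consists of nonnegative source rates $\omega_s$ and edge capacities $R_e$, and we write $\omega(T)=\sum_{s\in T}\omega_s$. It lies in the Shannon outer bound $\Rc_o$ if some polymatroid $h$ on $V$ has $h(s)=\omega_s$, $h(e)\le R_e$, and
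\begin{equation}\label{eq:cons}
h(S)=\sum_{s\in S}h(s),\qquad h(\mathrm{In}(e)+e)=h(\mathrm{In}(e)),\qquad h(A+s)=h(A)
\end{equation}
for all $e\in E$ and $(s,A)\in\Wc$.

The vector linear inner bound $\Rc_q$ is obtained by requiring $h$ to be a conic combination of rank functions of subspace arrangements over $\Fb_q$. The smaller region $\Rc_q^{N'}$ allows only arrangements made by dividing $N'$ vectors among the $N$ variables, with at least one vector for each. The scalar region is $\Rc_{s,q}=\Rc_q^N$. The true rate region $\Rc_c$ and its entropic inner bound $\Rc_*$ satisfy $\Rc_q\subseteq\Rc_*\subseteq\Rc_c\subseteq\Rc_o$ \cite[\S II]{LWW}.

\begin{definition}
For $B\subseteq V$, let $\cl(B)$ be obtained from $B$ by repeatedly adding an edge whose inputs are all present, or a source demanded by a sink whose inputs are all present. Put
\[
\Fc_e=\{T\subseteq S: S\subseteq\cl((S\setminus T)+e)\}.
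\]
The \emph{single-edge bound} is
\begin{equation}\label{eq:R1}
\Rc_1=\{(\omega,R)\ge0:\ R_e\ge\omega(T)\text{ for all }e\in E\text{ and }T\in\Fc_e\}.
\end{equation}
\end{definition}

A polymatroid obeying \eqref{eq:cons} has $h(\cl(B))=h(B)$. For $T\in\Fc_e$ this gives $\omega(S)\le\omega(S\setminus T)+R_e$, so $\Rc_o\subseteq\Rc_1$ for every network. When $L=1$, \eqref{eq:R1} is the acyclic subgraph bound of index coding.

Unless stated otherwise, all limits are taken along an arbitrary sequence with $K\to\infty$ and $1\le L=o(K)$, and $K$ is assumed to be large. Thus $2^L=2^{o(N)}$. The words \emph{almost all} mean a fraction $1-o(1)$.

\section{Structure of a Random Sink Definition}\label{sec:structure}

An antichain $\Wc$ is the set of minimal elements of a unique up-set $U\subseteq P$. In this section we show that a uniformly random up-set is nearly empty below one level and nearly complete above it.

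\subsection{Defects and Their Weights}

Put $m=\lfloor N/2\rfloor$. The \emph{defects} of $U$ are the elements of $U$ below level $m$ and the elements of $P\setminus U$ above level $m$.

For $\Gamma\subseteq P_a$ with $a\ne m$, let $\partial\Gamma$ be its neighborhood, in the covering graph, on the adjacent level in the direction of $P_m$. Two elements $u,v\in P_a$ are \emph{linked} if $\partial u\cap\partial v\neq\emptyset$. A set is \emph{linked} if it is connected under this relation, and \emph{components} are taken in the same sense. By \eqref{eq:deg},
\begin{equation}\label{eq:K}
|\partial v|\ge K\qquad\text{for }v\in P_{m-1}\cup P_{m+1}.
\end{equation}

One case needs an extra convention, because two levels play the same role. In a bipartite graph with sides $X,Y$, the \emph{closure} $[A]$ of $A\subseteq X$ is the set of vertices of $X$ all of whose neighbors are neighbors of $A$. Call $A$ \emph{large} if the graph is regular and $|[A]|>|X|/2$. Then
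\begin{equation}\label{eq:onelarge}
\text{if no edge joins $A\subseteq X$ to $B\subseteq Y$, at most one of $A,B$ is large.}
\end{equation}
Indeed, the neighborhood of $B$ avoids $[A]$, and by regularity it has at least $|[B]|$ elements.

The \emph{two-phase case} is the case $E=\{e\}$ with $N$ odd. Here $(s,A)\mapsto(s,((S-s)\setminus A)+e)$ reverses the order of $P$ and exchanges $P_m$ with $P_{m+1}$. The image of $P\setminus U$ is an up-set, which we call the \emph{mirror} of $U$. Fix a source $s_1$. The elements $(s_1,\cdot)$ of $P_{m+1}$ and $P_m$ form a regular bipartite graph. Call $\Gamma\subseteq P_{m+1}$ \emph{admissible} if its part in this graph is not large. On all other levels, and in all other cases, every set is admissible. Subsets of admissible sets are admissible.

Let $\Uc$ be the family of up-sets $U$ for which $P_{m+1}\setminus U$ is admissible. Outside the two-phase case it contains all up-sets. In the two-phase case, \eqref{eq:onelarge} shows that every up-set or its mirror belongs to $\Uc$.

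We use the parameters
\[
r=\lfloor N/20\rfloor,\qquad \varphi(x)=0.4N\min(x,r),\qquad \eta=2^{-N/100},\qquad\theta=2^{-N/60}.
\]

\begin{lemma}\label{lem:cluster}
For $a\neq m$ and $v\in P_a$,
\[
\sum_{\Gamma}2^{-|\partial\Gamma|+\varphi(|\Gamma|)}\exp(\eta|\Gamma|)\le\theta,
\]
where the sum is over the admissible linked sets $\Gamma\subseteq P_a$ containing $v$.
\end{lemma}

The proof is given in the Appendix.

\subsection{Defects Are Rare and Isolated}

\begin{theorem}\label{thm:structure}
Let $L=o(K)$, and let $U$ be uniform in $\Uc$.
\begin{enumerate}
\item With probability $1-2^{-\Omega(N^2)}$, all defects lie on levels $m\pm1$ and there are at most $2^{N/3}$ of them.
\item Let $\Gc$ be the event that all defects lie on levels $m\pm1$ and no two are linked. Then $\Pb(\Gc)=1-o(1)$.
\item For distinct $v_1,\dots,v_t\in P$, the probability that $\Gc$ holds and all the $v_i$ are defects is at most $2^{-Kt}$.
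\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We treat defects below level $m$. Those above are treated in the same way, using the down-set $P\setminus U$. Every modification below creates no new defect, and so preserves membership in $\Uc$.

For $a<m$, let $\Uc_a$ consist of the members of $\Uc$ with no element below level $a$. Suppose that $\Gamma_1,\dots,\Gamma_t$ are distinct components of $U\cap P_a$, where $U\in\Uc_a$. The sets $\partial\Gamma_i$ are disjoint. After the $\Gamma_i$ are deleted from $U$, the elements of the $\partial\Gamma_i$ are minimal, so any subset of them may be deleted too. Given the $\Gamma_i$, the result determines both $U$ and the subset. Hence
\begin{equation}\label{eq:peierls}
\Pb\big(U\in\Uc_a,\text{ and }\Gamma_1,\dots,\Gamma_t\text{ are components of }U\cap P_a\big)\le\prod_i2^{-|\partial\Gamma_i|}.
\end{equation}

Call a component \emph{big} if it has at least $r$ elements. For $U\in\Uc_a$, let $b_a(U)$ be the total size of the big components of $U\cap P_a$. Bound $\exp(\eta b_a(U))$ by the product of $1+\exp(\eta|\Gamma|)$ over these components, expand the product, and apply \eqref{eq:peierls} and Lemma~\ref{lem:cluster}. This gives
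\begin{equation}\label{eq:big}
\frac1{|\Uc|}\sum_{U\in\Uc_a}\big(\exp(\eta b_a(U))-1\big)\le\exp\big(|P|2^{-0.4Nr}\big)-1=2^{-\Omega(N^2)}.
\end{equation}

Now let $a\le m-2$ and $U\in\Uc_a\setminus\Uc_{a+1}$. Let $\Gamma_1,\dots,\Gamma_t$ be all the components of $U\cap P_a$, so that $t\ge1$. Deleting them and any subset of $\bigcup_i\partial\Gamma_i$ gives some $U'\in\Uc_{a+1}$. Each $\partial\Gamma_i$ contains at least $(N-1)/2$ pairwise linked elements, namely the elements $(s,A+x)$ for one $(s,A)\in\Gamma_i$. (Above level $m$, take the elements $(s,A-x)$ that retain one fixed edge of $A$.) So for at least a fraction $2^{-t}$ of the subsets, every $\partial\Gamma_i$ meets a big component of $U'\cap P_{a+1}$.

For a given $U'$, at most $2Nb_{a+1}(U')$ elements of $P_a$ have a neighbor in a big component. Since $U'$ and the $\Gamma_i$ determine $U$, double counting and Lemma~\ref{lem:cluster} give
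\[
|\Uc_a\setminus\Uc_{a+1}|\le\sum_{U'\in\Uc_{a+1}}\ \sum_{\{\Gamma_i\}}\ \prod_i2\cdot2^{-|\partial\Gamma_i|}
\le\sum_{U'\in\Uc_{a+1}}\big(\exp(4N\theta\, b_{a+1}(U'))-1\big).
\]
Here the inner sum is over nonempty families of linked sets, each containing one of those elements. As $4N\theta\le\eta$, the right side is $2^{-\Omega(N^2)}|\Uc|$ by \eqref{eq:big}. Summing over $a$ excludes defects below level $m-1$.

It remains to add up the weights $2^{-|\partial\Gamma|}$ of admissible linked sets on level $m-1$.
\begin{itemize}
\item Singletons have total weight at most $|P|2^{-K}=2^{o(N)}$, by \eqref{eq:K}.
\item For a pair $\{u,v\}$, at least $(N-1)/2$ elements of $\partial u$ have the same first coordinate as $u$, and at most one of these lies in $\partial v$. There are at most $4N^2|P|$ linked pairs, so their total weight is at most $2^{-N/2+o(N)}$.
\item Sets with at least three elements have total weight at most $|P|2^{-1.2N}=o(1)$, and big sets have total weight $2^{-\Omega(N^2)}$, by Lemma~\ref{lem:cluster}.
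\end{itemize}
Together with \eqref{eq:peierls} and \eqref{eq:K}, this proves parts 2 and 3. Also by \eqref{eq:peierls}, the probability that $U\in\Uc_{m-1}$ has at least $t=\lceil2^{N/4}\rceil$ components on level $m-1$ is at most $(2^{o(N)})^t/t!\le2^{-t}$. Since $2rt\le2^{N/3}$, part 1 follows.
\end{IEEEproof}

Suppose that the defects are given and lie on levels $m\pm1$. Call an element of $P_m$ \emph{free} if it is adjacent to no defect. The defects determine whether each other element of $P_m$ lies in $U$, and they place no restriction on the free elements. A free element of $U$ is minimal in $U$. Therefore,
\begin{equation}\label{eq:free}
\text{given the defects, the free elements lie in $\Wc$ independently with probability }1/2.
\end{equation}

In the two-phase case, the mirror of a uniform member of $\Uc$ obeys Theorem~\ref{thm:structure} and \eqref{eq:free} with $m+1$ in place of $m$. We write $\mu$ for the central level, so that $\mu=m$ for $\Uc$ and $\mu=m+1$ for its mirror family. An event of probability at most $x$ in both families has probability at most $2x$ among all up-sets.

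\section{Asymptotic Enumeration of Non-isomorphic Minimal Networks}\label{sec:enum}

\subsection{From Antichains to Isomorphism Classes}

Let $\mathcal M$ be the set of all pairs of a full $\Qc$ and an antichain $\Wc$ of $P$. The number of full edge definitions is
\[
g(K,L)=\sum_D2^{K(L-\mathrm{roots}(D))},
\]
where $D$ ranges over the labeled acyclic digraphs on $E$. In a uniform member of $\mathcal M$, the parts $\Qc$ and $\Wc$ are independent. Given $D$, the sets $I_e$ of the non-roots are independent uniform subsets of $S$.

\begin{lemma}\label{lem:transfer}
Let $L=o(K)$. Then $|\Zc_{K,L}|=(1+o(1))|\mathcal M|/(K!L!)$. An isomorphism invariant property of almost all members of $\mathcal M$ holds for almost all members of $\Zc_{K,L}$.
\end{lemma}

\begin{IEEEproof}
By Theorem~\ref{thm:structure}(1) and \eqref{eq:free}, any fixed family of $2^{N-o(N)}$ elements of $P_\mu$ meets $\Wc$, except with probability $2^{-\Omega(N^2)}$. Apply this to the following families of pairs:
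\begin{itemize}
\item those with a given source $s$ and with $A\cap E=\{e\}$ for a given edge $e$;
\item those with a given variable in $A$;
\item those with exactly one of two given variables in $A$.
\end{itemize}
It follows that all but a fraction $2^{-\Omega(N^2)}$ of $\mathcal M$ is minimal.

If $\Qc$ is not full, some source $s$ has no path to some edge $e$, so the $\Wc$ of a minimal network misses the corresponding family of the first kind. There are at most $2^{NL}=2^{o(N^2)}$ edge definitions. Hence at most $2^{-\Omega(N^2)}|\mathcal M|$ labeled minimal networks lie outside $\mathcal M$.

Next, suppose that a relabeling $\pi$ sends $x$ to $y\neq x$. There are $2^{N-o(N)}$ elements $v=(s,A)\in P_\mu$ with $x\in A$ and $y\notin A$, and the pairs $\{v,\pi v\}$ are disjoint. By Theorem~\ref{thm:structure}(1) and \eqref{eq:free} again, $\pi$ preserves $\Wc$ with probability $2^{-\Omega(N^2)}$.

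Since $K!L!=2^{o(N^2)}$, the labeled networks excluded in all these steps number $o(|\mathcal M|/(K!L!))$. The others form isomorphism classes of size exactly $K!L!$.
\end{IEEEproof}

\subsection{Enumeration Results}

Define
\begin{align*}
p&=K\left[\binom{N-1}{m}-\binom{K-1}{m}\right],\\
\lambda&=K\sum_{j=1}^L\binom Lj\left[\binom{K-1}{m-1-j}2^{-(N+K-2m+j)}+\binom{K-1}{m+1-j}2^{-(2m+2-j-\mathbf 1_{j=1})}\right].
\end{align*}

\begin{theorem}\label{thm:count}
Let $K\to\infty$ and $1\le L=o(K)$. Then
\[
|\Zc_{K,L}|=(\chi+o(1))\,\frac{g(K,L)}{K!\,L!}\,2^{p}\exp(\lambda),
\]
where $\chi=2$ if $L=1$ and $K$ is even, and $\chi=1$ otherwise.
\end{theorem}

\begin{IEEEproof}
Put $w_v=2^{-|\partial v|}$ for $v\in P_{m-1}\cup P_{m+1}$. Then $p=|P_m|$, and \eqref{eq:deg} gives $\lambda=\sum_vw_v\le2^{o(N)}$.

By Theorem~\ref{thm:structure}(2), to count $\Uc$ it suffices to count $\Gc$. The defect sets occurring in $\Gc$ are the sets $D\subseteq P_{m-1}\cup P_{m+1}$ for which $D\cap P_{m+1}$ is admissible and the sets $\partial v$, $v\in D$, are pairwise disjoint. Each occurs for exactly $2^p\prod_{v\in D}w_v$ up-sets. Hence $|\Gc|$ equals $2^p\prod_v(1+w_v)$ times the probability that a random set is of this kind, when each $v$ is included independently with probability $w_v/(1+w_v)$.

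Disjointness fails with probability at most $8N^2\lambda2^{-K}=o(1)$. A set that is not admissible has at least $2^{N-o(N)}$ elements, which has probability $o(1)$ by Markov's inequality. Finally, $\prod_v(1+w_v)=\exp(\lambda+o(1))$ by \eqref{eq:K}. Thus $|\Uc|=(1+o(1))2^p\exp(\lambda)$.

In the two-phase case, almost all members of $\Uc$ contain at least a third of $P_m$, while almost all of their mirrors contain at most $2^{N/3}$ elements of $P_m$. So there are $(2+o(1))|\Uc|$ up-sets in that case. Lemma~\ref{lem:transfer} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:L}
As $N\to\infty$, almost all members of $\Zc_N$ have $|L-\log_2N|<2$.
\end{corollary}

\begin{IEEEproof}
Put $\beta=\binom{N-1}m$. Uniformly for $L\le2\log_2N$ we have $\binom{K-1}m=(1+o(1))2^{-L}\beta$, so Theorem~\ref{thm:count} gives
\[
\beta^{-1}\log_2|\Zc_{K,L}|=N-L-(1+o(1))N2^{-L}+o(1).
\]
This is at least $N-\log_2N-3/2-o(1)$ for $L=\lceil\log_2N\rceil$. It is at most $N-\log_2N-2+o(1)$ when $|L-\log_2N|\ge2$.

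For $L>2\log_2N$, note that for each source $s$ the sets $A$ with $(s,A)\in\Wc$ form an antichain of subsets of $V-s$. By Korshunov's theorem (\cite{Kor}, see also \cite[Thm.~1.1]{JMP1}), the binary logarithm of the number of such antichains is $(1+2^{-\Omega(N)})\beta$. There are at most $2^{N^2}$ edge definitions, so $\beta^{-1}\log_2|\Zc_{K,L}|\le N-2\log_2N+o(1)$.

Thus each excluded value of $L$ accounts for a fraction at most $2^{-\beta/3}$ of $\Zc_N$.
\end{IEEEproof}

\section{Rate Region Results for Large Networks}\label{sec:regions}

\subsection{Typical Networks}

We first isolate the properties that the code construction will use.

\begin{definition}
A member of $\mathcal M$ is \emph{typical} if the following hold for some $\mu\in\{m,m+1\}$. The members of $\Wc\cap P_{\mu-1}$ are called \emph{exceptional}.
\begin{itemize}
\item[] (\textbf{T1}) $\Wc$ has no element below level $\mu-1$. Every $B\subseteq V$ with $|B|\ge\mu+1$ and $B\cap E\ne\emptyset$ has $S\subseteq\cl(B)$.
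\item[] (\textbf{T2}) For each edge $f$, at most $K^{2/3}$ exceptional pairs $(s,A)$ have $A\cap E=\{f\}$.
\item[] (\textbf{T3}) The unknown sets $T,T'$ of distinct exceptional pairs satisfy $|T\setminus T'|\ge K/5$.
\item[] (\textbf{T4}) The unknown set $T$ of each exceptional pair satisfies $|T\cap I_f|\ge K/5$ for every edge $f$.
\item[] (\textbf{T5}) $|I_f|\ge K/2-K^{2/3}$ for every edge $f$, and $|I_e\cup I_f|\ge0.7K$ for all edges $e\neq f$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:typical}
If $L=o(K)$, then almost all members of $\Zc_{K,L}$ are typical.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:transfer} we may work in $\mathcal M$, and by Theorem~\ref{thm:structure} on the event $\Gc$. The exceptional pairs are then the defects on level $\mu-1$.

For a fixed edge $f$, there are $K\binom{K-1}{\mu-2}=O(\sqrt K2^K)$ candidates in (T2). By Theorem~\ref{thm:structure}(3), (T2) fails with probability at most $L\cdot O(\sqrt K)^t/t!=o(1)$, where $t=\lceil K^{2/3}\rceil$.

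By Chernoff's bound, at most $N^24^L2^{2K-\Omega(K)}$ ordered pairs of elements of $P$ have unknown sets with $|T\setminus T'|<K/5$. By Theorem~\ref{thm:structure}(3), with probability $1-o(1)$ no two distinct defects form such a pair. This includes (T3).

The expected number of defects on $\Gc$ is at most $2^{o(N)}$, and each $I_f$ is either $S$ or a uniform subset independent of $\Wc$. So (T4) and (T5) also follow from Chernoff's bound.

For (T1), consider the following families in $P_\mu$, where $B$ meets $E$:
\begin{itemize}
\item for $|B|=\mu+1$, the pairs $(s,B-x)$ with $s\in S\setminus B$ and $x\in B\cap S$;
\item for $|B|=\mu+2$ and a fixed $s\in S\setminus B$, the pairs $(s,B-x-y)$ with distinct $x,y\in B\cap S$.
\end{itemize}
Each family has at least $K^2/9$ members. A defect $(s',A')$ adjacent to a member has $|A'\triangle B|\le3$. By the separation of defects just proved, there is at most one such defect. So at least $K^2/10$ members are free. By \eqref{eq:free} and a union bound, with probability $1-o(1)$ every family meets $\Wc$. The closure of a set of size $\mu+1$ meeting $E$ then contains a further source, and the closure of a larger set meeting $E$ contains all sources.
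\end{IEEEproof}

\subsection{Linear Codes for Typical Networks}

\begin{theorem}\label{thm:code}
Let $L=o(K)$ and let $K$ be sufficiently large. Then every typical network has $\Rc_q=\Rc_1$ for every prime power $q$.
\end{theorem}

\begin{IEEEproof}
Put $k=K-\mu+1=(1/2+o(1))K$ and $\tau=L+K^{2/3}=o(K)$. Call $T\subseteq S$ \emph{short} if $|T|\le k+\tau$. We begin with four facts.

(F1) \emph{Every set of fewer than $k$ sources lies in every $\Fc_e$, and every non-exceptional $(s,A)\in\Wc$ has $S\subseteq\cl(A)$.} Both follow from (T1), applied in the second case to $A+s$.

(F2) \emph{Unknown sets of members of $\Wc$, members of $\Fc_e$, and the sets $S\setminus I_e$ are short.} Unknown sets have at most $k+L$ elements by (T1). A nonempty $T\in\Fc_e$ is contained in the unknown set of the first sink used in forming the closure. The last claim follows from (T5).

(F3) \emph{If $e$ is the only parent of $f$ and $S\subseteq\cl((S\setminus T)+e+f)$, then $T\setminus I_f\in\Fc_e$.} Indeed, $I_f+e$ generates $f$.

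(F4) \emph{If $(s,(S\setminus T')+f)\in\Wc$ and $T\in\Fc_f$, then $(T\cap T')+s\in\Fc_f$.} The closure first gains $s$, after which it contains $(S\setminus T)+f$.

\smallskip
\emph{Codes as kernels.} The cone $\Rc_1$ is generated by integer points. The convex cone $\Rc_q$ is contained in $\Rc_1$ and is closed under increasing capacities. It therefore suffices to treat integer $\omega$ with $R_f=\max_{T\in\Fc_f}\omega(T)$ for each $f$.

Let $\Fb$ be the algebraic closure of $\Fb_q$. Put $\Vb=\bigoplus_{s\in S}\Fb^{\omega_s}$, and let $\Vb_T$ be the subspace supported on $T$. Edge $f$ will carry the source vector modulo a subspace $C_f$ of codimension $R_f$. This message can be computed from the inputs of $f$ exactly when $C_f$ contains
\[
G_f=\Vb_{S\setminus I_f}\cap\bigcap_{e\text{ a parent of }f}C_e.
\]
For a root, $G_f=0$ because $\Qc$ is full. A demand $(s,A)$ with unknown set $T$ is met exactly when
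\begin{equation}\label{eq:decode}
\Vb_T\cap\bigcap_{e\in A\cap E}C_e\subseteq\Vb_{T-s}.
\end{equation}
Such a code is defined over some $\Fb_{q^t}$. Viewing it over $\Fb_q$ multiplies all dimensions by $t$, and so gives $(\omega,R)\in\Rc_q$.

We choose the spaces $C_f\supseteq G_f$ in a topological order, maintaining three properties:
\begin{itemize}
\item[(a)] $C_f\cap\Vb_T=0$ for all $T\in\Fc_f$;
\item[(b)] $C_f\cap\Vb_T\subseteq\Vb_{T-s}$ for each exceptional pair $(s,(S\setminus T)+f)$;
\item[(c)] $C_e\cap C_f\cap\Vb_T\subseteq G_f$ for every earlier edge $e$ and every short $T$.
\end{itemize}

\smallskip
\emph{What the earlier edges provide.} Suppose that all edges before $f$ have been treated. For distinct earlier edges $e,e'$,
\begin{equation}\label{eq:two}
C_e\cap C_{e'}\cap\Vb_{S\setminus I_f}=0.
\end{equation}
To see this, let $e'$ be the later of the two. By (c), a vector in this intersection lies in $G_{e'}$, so it is supported on $S\setminus(I_f\cup I_{e'})$. That set has fewer than $k$ elements by (T5), and (a) and (F1) apply.

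In particular $G_f=0$ unless $f$ has exactly one parent $e$, in which case $G_f\cap\Vb_T=C_e\cap\Vb_{T\setminus I_f}$. By (F1) and (F3),
\begin{equation}\label{eq:G}
G_f\cap\Vb_T=0\qquad\text{if }T\in\Fc_f\text{ or }|T\setminus I_f|<k.
\end{equation}

Let $H$ be a set of $k-1$ sources with the largest rates, and let $\rho$ be the smallest rate in $H$. By (F1), $R_f\ge\omega(H)\ge(k-1)\rho$. If $e$ is earlier than $f$ and $T$ is short, then $C_e$ has no nonzero vector supported on the $k-1$ sources of largest rate in $T$. The other sources of $T$ number at most $\tau+1$ and have rates at most $\rho$. Thus
\begin{equation}\label{eq:small}
\dim(C_e\cap\Vb_T)\le(\tau+1)\rho,\qquad\text{and hence}\qquad\dim G_f\le(\tau+1)\rho.
\end{equation}

\smallskip
\emph{The construction of $C_f$.} Index by $i\in\Ic$ the exceptional pairs $(s_i,(S\setminus T_i)+f)$ for which $\delta_i=\omega(T_i)-R_f$ is positive. Since $|T_i|=k+1$,
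\[
0<\delta_i\le\omega(T_i)-\omega(H)=2\rho-\sum_{s\in T_i\triangle H}|\omega_s-\rho|.
\]
So $\delta_i\le2\rho$, and at most three sources of $T_i$ have rate below $\rho/2$. Put $B_i=T_i-s_i$. For $J\subseteq\Ic$ put $B_J=\bigcup_{i\in J}B_i$ and $\delta(J)=\sum_{i\in J}\delta_i$. By (T2), every $B\subseteq B_{\Ic}$ with $|B|\ge K/10$ satisfies
\begin{equation}\label{eq:slack}
\omega(B)-2(\tau+1)\rho\ \ge\ \big(K/10-3K^{2/3}\big)\rho/2-2(\tau+1)\rho\ \ge\ 2K^{2/3}\rho\ \ge\ \delta(\Ic).
\end{equation}

We take
\[
C_f=G_f+\sum_{i\in\Ic}D_i+Z.
\]
Here $D_i$ is spanned by $\delta_i$ generic vectors of $\Vb_{B_i}$, and $Z$ is spanned by
\[
z=\omega(S)-R_f-\dim G_f-\delta(\Ic)
\]
generic vectors of $\Vb$. We will see that $z\ge0$. The purpose of $D_i$ is to place all the ambiguity at the $i$th exceptional sink among the sources that it does not demand.

Rado's theorem \cite{Rado} says that one vector can be chosen from each of finitely many subspaces, independently modulo a subspace $M$, if any $n$ of the subspaces together have dimension at least $n$ modulo $M$, for every $n$. Thus, for $\Ic'\subseteq\Ic$, the generators of $Z$ and of the $D_i$ with $i\in\Ic'$ can be made independent modulo $M$ provided that
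\begin{align}
\dim\big((\Vb_{B_J}+M)/M\big)&\ge\delta(J)\qquad\text{for all nonempty }J\subseteq\Ic',\label{eq:H1}\\
\dim M+\delta(\Ic')+z&\le\omega(S).\label{eq:H2}
\end{align}
Independence is a Zariski open condition on the generators, and $\Fb$ is infinite. So any finite number of such requirements can be met together. When $\Ic'=\Ic$, condition \eqref{eq:H2} reads $\dim M\le\dim G_f+R_f$.

\emph{Property (a).} Let $T\in\Fc_f$, $M=G_f+\Vb_T$, and $\Ic'=\Ic$. The sum defining $M$ is direct by \eqref{eq:G}, and \eqref{eq:H2} holds since $\omega(T)\le R_f$.

The left side of \eqref{eq:H1} is at least $\omega(B_J\setminus T)-\dim G_f$. By \eqref{eq:small} and \eqref{eq:slack}, this is enough when $|B_J\setminus T|\ge K/10$. That covers every $J$ with $|J|\ge2$, by (T3) and the shortness of $T$.

There remains $J=\{i\}$ with $|B_i\setminus T|<K/10$. By (T4),
\[
|(T\cup B_i)\setminus I_f|\le k+\tau+K/10-(K/5-1)<k.
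\]
So $G_f\cap\Vb_{T\cup B_i}=0$ by \eqref{eq:G}, and the left side of \eqref{eq:H1} is exactly $\omega(B_i\setminus T)$. By (F4),
\[
R_f\ge\omega\big((T\cap T_i)+s_i\big)=\omega(T_i)-\omega(B_i\setminus T),
\]
which says that $\omega(B_i\setminus T)\ge\delta_i$. This proves \eqref{eq:H1}.

For a set $T$ with $\omega(T)=R_f$, we have in particular $\delta(\Ic)\le\dim(\Vb/M)$, which is $z\ge0$. Independence modulo each of the spaces $M$ now gives (a), and shows that $C_f$ has codimension $R_f$.

\emph{Property (b).} Let $(s,(S\setminus T)+f)$ be exceptional, and let $M=G_f+\Vb_T$. This sum is direct by (T4) and \eqref{eq:G}. If the pair has an index $i\in\Ic$, take $\Ic'=\Ic-i$. Otherwise take $\Ic'=\Ic$.

For nonempty $J\subseteq\Ic'$, (T3) gives $|B_J\setminus T|\ge K/5-1$, so \eqref{eq:H1} follows as above. Condition \eqref{eq:H2} holds with equality in the first case, and holds because $\omega(T)\le R_f$ in the second. Consequently $C_f\cap\Vb_T$ is $D_i$ in the first case and $0$ in the second.

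\emph{Property (c).} Let $M=G_f+(C_e\cap\Vb_T)$ and $\Ic'=\Ic$. By \eqref{eq:small}, $\dim M\le2(\tau+1)\rho$, so \eqref{eq:H1} follows from \eqref{eq:slack} with $B=B_J$. Also $\dim M\le\dim G_f+(\tau+1)\rho\le\dim G_f+R_f$, which is \eqref{eq:H2}. Hence $C_f\cap M=G_f$, which gives (c).

\smallskip
\emph{All demands are met.} Let $(s,A)\in\Wc$ have unknown set $T$. If $A$ contains just one edge, then \eqref{eq:decode} follows from (b) when the pair is exceptional, and from (a) and (F1) otherwise.

Suppose that $A$ contains at least two edges and that the left side of \eqref{eq:decode} contains some $x\ne0$. Let $f$ be the last edge in $A$, and let $e$ be any other. By (c), $x\in G_f$, so $f$ has exactly one parent. By \eqref{eq:two}, that parent is $e$. Hence $A\cap E=\{e,f\}$ and $x\in C_e\cap\Vb_{T\setminus I_f}$.

But $T\setminus I_f\in\Fc_e$. This follows from (T4) and (F1) if the pair is exceptional, and from (F1) and (F3) if it is not. So (a) gives $x=0$, a contradiction.
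\end{IEEEproof}

\subsection{Tightness of Bounds and Sufficiency of Codes}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
As $N\to\infty$, almost all networks in $\Zc_N$ satisfy
\[
\Rc_q=\Rc_*=\Rc_c=\Rc_o=\Big\{(\omega,R)\ge0:\ R_e\ge\max_{T\in\Fc_e}\omega(T)\text{ for all }e\in E\Big\}
\]
for every prime power $q$. The same holds for almost all networks in $\Zc_{K,L}$ when $K\to\infty$ and $1\le L=o(K)$.
\end{theorem}

\begin{IEEEproof}
Every network has $\Rc_q\subseteq\Rc_*\subseteq\Rc_c\subseteq\Rc_o\subseteq\Rc_1$. Lemma~\ref{lem:typical} and Theorem~\ref{thm:code} give the statement for $\Zc_{K,L}$. Corollary~\ref{cor:L} reduces the statement for $\Zc_N$ to at most four values of $L$, all of which are $O(\log N)$.
\end{IEEEproof}

With $L=1$, the theorem says that the acyclic subgraph bound is the entire capacity region of almost every minimal groupcast index coding problem. The inner bounds $\Rc_{s,2},\Rc_2^{N+1},\dots,\Rc_2^{N+4}$ tabulated in \cite[Table IV]{LWW} behave in the opposite way.

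\begin{corollary}
In either setting of Theorem~\ref{thm:main}, almost all networks have $\Rc_q^{N'}\neq\Rc_c$ for every $q$ and every $N'$ with $N\le N'\le1.4N$. In particular, $\Rc_{s,q}\ne\Rc_c$.
\end{corollary}

\begin{IEEEproof}
Take a typical network. Each equation in \eqref{eq:cons} is a tight Shannon inequality, so a conic combination obeys it only if every rank function $h$ used in the combination does. For such an $h$ arising from $N'$ vectors, $h(e)\le N'-N+1\le k-2$.

By (F1), any $k-1$ sources have total rank at most $h(e)$. Hence at most $k-2$ sources have nonzero rank, and (F1) gives $\sum_sh(s)\le h(e)$. Thus $R_e\ge\omega(S)$ throughout $\Rc_q^{N'}$. On the other hand, by (F2) and Theorem~\ref{thm:code}, the point with all $\omega_s=1$ and all $R_e=k+\tau<K$ lies in $\Rc_c$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conclusion}

The list of minimal networks was counted asymptotically, and the rate region of almost every member was determined. Tightness of the Shannon outer bound and sufficiency of linear codes, found by computer for all networks with $N\le5$, hold again for almost all networks when $N$ is large. Sufficiency of scalar codes does not persist.

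Two questions remain open. I) What happens when $K$ and $L$ are prescribed and $L$ is not $o(K)$, for example when $K=2$ and $L\to\infty$? These networks are a negligible part of $\Zc_N$, and our arguments do not apply to them. II) What happens when the number of sinks is prescribed as well, and how many sinks are needed before the single-edge bound is usually tight?

\appendices
\section{Complete Proof of Lemma \ref{lem:cluster}}

We first prove an estimate for two adjacent levels of a Boolean lattice. We then cut each level of $P$ into Boolean blocks and combine the estimates. Put $\varepsilon=N^{-3}$.

\subsection{Two Levels of a Boolean Lattice}

Let $X,Y$ be adjacent levels of a Boolean lattice of dimension less than $N$. Suppose that vertices of $X$ have degree $d\ge(N-1)/2$ and vertices of $Y$ have degree $d'\le d$. After complementing if necessary, $X$ consists of $d$-sets and $Y$ of $(d-1)$-sets. Write $\partial_0$ for neighborhoods in this graph. In this subsection, linked sets are defined through $\partial_0$. Large sets exist only when $d=d'$.

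We use two published results. The first is Lov\'asz's form of the Kruskal--Katona theorem \cite{Lov}: if $A\subseteq X$ and $|A|=\binom yd$ with $y\ge d$ real, then
\begin{equation}\label{eq:KK}
|\partial_0A|\ge\binom y{d-1}=\frac{d}{y-d+1}|A|.
\end{equation}

The second is \cite[Lemma 1.2]{JMP2}, taken at activity $1$. Consider a biregular graph with sufficiently large degrees $d\ge d'$, in which any set of more than $d'/2$ neighbors of a vertex of $Y$ has at least $dd'/4$ neighbors. There is an absolute constant $c$ such that, if $g-a\ge\max\{g/(2d'),\,cd/\ln^2d\}$, then
\begin{equation}\label{eq:container}
\#\{A\subseteq X\text{ linked}:\ |[A]|=a,\ |\partial_0A|=g\}\le|Y|\,2^g\exp\Big(-\frac{(g-a)\ln^2d}{6d}\Big).
\end{equation}
Our graph has the required neighborhood property, since $t$ neighbors of a vertex of $Y$ have exactly $t(d-1)+1$ neighbors.

\begin{lemma}\label{lem:boolean}
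\begin{enumerate}
\item For each $v\in X$, the sum of $2^{-(1-2\varepsilon)|\partial_0A|+\varphi(|A|)}$ over the linked sets $A\ni v$ that are not large is at most $2^{-N/50}$.
\item If $d=d'$ and $X_0\subseteq X$, then
\[
\sum_{A\text{ large}}2^{-|\partial_0A|-(\varepsilon/N)|A\cap X_0|}\le2^{-\varepsilon|X_0|/(3N)}\exp\big(2^{-N/50}|X|\big).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For part 1, note that two vertices have at most one common neighbor. So any $x\le r$ vertices of $X$ have at least $dx-\binom x2\ge0.475Nx$ neighbors. It follows for every $A$ that $\varphi(|A|)\le0.843|\partial_0A|$, so each summand is at most $2^{-0.15|\partial_0A|}$. There are at most $(\mathrm eN^2)^x$ linked sets of size $x$ containing $v$ \cite[Lemma 2.1]{JMP1}.

The sets with $x\le r$ therefore contribute $O(N^22^{-0.07N})$. If $r<x\le N^6$, then $y\le d+7$ in \eqref{eq:KK}, so $|\partial_0A|\ge dx/8$, and these sets contribute $2^{-\Omega(N^2)}$. If $x>N^6$ and $d'\le\sqrt N$, then $|\partial_0A|\ge xd/d'\ge x\sqrt N/3$, with the same conclusion.

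Suppose that $x>N^6$ and $d'>\sqrt N$. Put $a=|[A]|$ and $g=|\partial_0A|$, so that $g\ge a>N^6$. We claim that $g-a\ge g/(2d')$. If $d>d'$, this follows from $gd'\ge ad$. If $d=d'$, then $|X|=\binom{2d-1}d$ and
\[
\binom{2d-3/2}d=|X|\prod_{i=d}^{2d-1}\Big(1-\frac1{2i}\Big)\ge\frac{|X|}2\ge a,
\]
so \eqref{eq:KK} applied to $[A]$ gives $g\ge ad/(d-1/2)$. This proves the claim.

By \eqref{eq:container}, the sets with given $a$ and $g$ contribute at most
\[
2^{N+N^2+2\varepsilon g}\exp\big(-g/(2N^2)\big)\le\exp\big(-g/(3N^2)\big).
\]
The sum over $a\le g$ and $g>N^6$ is $2^{-\Omega(N^4)}$. This proves part 1.

For part 2, write $2^{-|\partial_0A|}$ as $2^{-|Y|}$ times the number of sets $B\subseteq Y\setminus\partial_0A$. By \eqref{eq:onelarge}, no such $B$ is large, and hence none of its components is large. For fixed $B$, summing over all $A\subseteq X\setminus\partial_0B$ gives
\[
2^{-|Y|}\,2^{|X|-|\partial_0B|}\Big(\frac{1+2^{-\varepsilon/N}}2\Big)^{|X_0\setminus\partial_0B|}
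\le2^{-\varepsilon|X_0|/(3N)}\,2^{-(1-2\varepsilon)|\partial_0B|}.
\]
The last factor is multiplicative over the components of $B$. By part 1, with the two sides exchanged, its sum over $B$ is at most $\exp(2^{-N/50}|Y|)$.
\end{IEEEproof}

\subsection{Blocks and Pieces}

If $a<m$, a \emph{block} of $P_a$ consists of the pairs with a fixed source $s$. We regard it as part of the level $X$ of all $a$-subsets of $V-s$, with $Y$ the level above. The degrees are $d=N-1-a$ and $d'=a+1$.

If $a>m$, number the edges $e_1,\dots,e_L$. The block $(s,i)$ consists of the pairs $(s,A)$ in which $e_i$ is the first edge of $A$. We identify it with the level $X$ of $(a-1)$-subsets of $V\setminus\{s,e_1,\dots,e_i\}$, with $Y$ the level below. The degrees are $d=a-1$ and $d'=N+1-i-a$.

In both cases $d\ge d'$ and $d\ge(N-1)/2$. For a subset $A$ of a block we have $\partial_0A\subseteq\partial A$, and different blocks have disjoint $\partial_0$-neighborhoods.

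Let $\Gamma\subseteq P_a$ be admissible and linked. Its \emph{pieces} are the $\partial_0$-components of its intersections with the blocks. The sets $\partial_0A$, as $A$ ranges over the pieces, are disjoint subsets of $\partial\Gamma$. A large piece has more than half of $Y$ as neighbors, so each block has at most one large piece.

Large pieces require $d=d'$, which happens only in the following three situations. In each we choose a set $X_0\subseteq X$.
\begin{enumerate}
\item $N$ is even and $a=m-1$. Let $X_0$ consist of the sets containing no edge. Every piece avoids $X_0$, and $|X_0|\ge3^{-L}|X|$.
\item $N$ is odd, $L\ge2$, $a=m+1$, and the block is $(s,1)$. Let $X_0$ consist of the sets containing $e_2$. Deleting $e_1$ maps the part of a piece in $X_0$ injectively into $\partial\Gamma$. The image lies on the $Y$ side of the block $(s,2)$, which has no large piece.
\item $N$ is odd, $L=1$, and $a=m+1$. By admissibility, the block of $s_1$ has no large piece. In the block of any $s\ne s_1$, let $X_0$ consist of the sets containing $s_1$. The map $(s,B)\mapsto(s_1,B-s_1)$ sends the part of a piece in $X_0$ injectively into $\partial\Gamma$, on the $Y$ side of the block of $s_1$.
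\end{enumerate}
In all three situations there are fewer than $N$ large pieces, $|X|=2^{N-o(N)}$, and $|X_0|\ge2^{-o(N)}|X|$.

Remove from $\partial\Gamma$ the sets $\partial_0A$ of the large pieces. The number of remaining elements is at least the sum of $|\partial_0A|$ over the other pieces. By the three cases above, it is also at least $|A\cap X_0|$ for each large piece $A$, and hence at least $N^{-1}\sum_{A\text{ large}}|A\cap X_0|$. Averaging these two bounds with weights $1-\varepsilon$ and $\varepsilon$ gives
\begin{equation}\label{eq:cost}
|\partial\Gamma|\ge\sum_{\text{pieces }A}c(A),\qquad
c(A)=\begin{cases}|\partial_0A|+(\varepsilon/N)|A\cap X_0|&\text{if $A$ is large},\\(1-\varepsilon)|\partial_0A|&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Summing over Linked Sets}

Give a possible piece $A$ the weight $w(A)=2^{-c(A)+\varphi(|A|)}\exp(\eta|A|)$. By \eqref{eq:cost} and the subadditivity of $\varphi$, the term of $\Gamma$ in Lemma~\ref{lem:cluster} is at most the product of the weights of its pieces. Since $|A|\le|\partial_0A|$, Lemma~\ref{lem:boolean} gives, for every $v\in P_a$,
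\begin{equation}\label{eq:KP}
\sum_{A\ni v}w(A)\exp(\eta|A|)\le2^{-N/50}+2^{N^2-\varepsilon|X_0|/(3N)}\exp\big((2\eta+2^{-N/50})|X|\big)\le\theta.
\end{equation}
The second term is present only for blocks that can have a large piece. It is negligible because $|X_0|\ge2^{-o(N)}|X|$ and $|X|=2^{N-o(N)}$.

We finish with the usual tree summation for polymer models (cf.\ \cite{KP}). Since $\Gamma$ is linked, its pieces have a spanning tree, rooted at the piece containing $v$, in which each child contains an element linked in $P$ to an element of its parent. At most $4N^2|A|$ elements are linked to elements of a piece $A$, and distinct children use distinct ones.

Let $F_h$ be the maximum, over $v$, of the total weight of such trees with at most $h$ generations, where $F_0=0$. If $F_h\le\theta$, then
\[
F_{h+1}\le\max_v\sum_{A\ni v}w(A)(1+F_h)^{4N^2|A|}\le\max_v\sum_{A\ni v}w(A)\exp(\eta|A|)\le\theta,
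\]
by $4N^2\theta\le\eta$ and \eqref{eq:KP}. Thus $F_h\le\theta$ for all $h$, which proves Lemma~\ref{lem:cluster}.\hfill$\blacksquare$

\end{document}
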